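# Bayesian Simplicity in Overparameterized Kolmogorov-Arnold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kolmogorov-Arnold Network (KAN) is usually trained wider than its task requires and pruned afterwards. Fisher nullity identifies the directions that are invisible at one parameter. It does not say what the extra width costs, or which network a learner will produce. We answer both questions for Bayesian learning in KANs of any depth with B-spline and SiLU edges.

Let the data come from a narrower teacher of the same depth whose nodes spread over enough grid cells, the required number being an explicit polynomial in the widths. For almost every such teacher, a prior on a large box has regret $\frac12(d+\kappa)\log N+O(1)$. Here $d$ is the teacher's Fisher rank and $\kappa$ counts the edges from surplus nodes to needed ones. The posterior moves exactly the surplus nodes off the spline grid. Deleting them from one posterior draw recovers the teacher's widths and hidden nodes, and recovers its function at rate $N^{-1/2}$. If the prior confines every node to the grid and the teacher's widths are nonincreasing, $\kappa$ becomes $(k+1)\kappa$ for splines of degree $k$.

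## I. Introduction

KANs put a learned univariate function on every edge, and their interpretability depends on reducing a large trained graph to a small one [2]. Tavory and Feder [1] showed that, within one edge, a coefficient is Fisher-null when its basis atom has no effective exposure, whatever the size of the coefficient. They left two matters open. Their log-determinant complexity applies only after a submodel has been selected, and their criterion comes with no end-to-end pruning guarantee.

Bayesian regret is a notion of complexity that needs no selected submodel. It is governed by the prior mass of all parameters that nearly reproduce the data distribution [3], [4]. When the regret grows as $\lambda\log N$, the number $\lambda$ is called the learning coefficient. We ask what $\lambda$ is for a KAN that is wider than necessary, and where its posterior concentrates.

No single Fisher matrix answers this. A surplus node can be disconnected, become constant, duplicate a useful node, or cancel against other surplus nodes to high order. These mechanisms can be combined across layers, and all the combinations compete for prior mass.

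On a fine grid, disconnection wins. For a teacher of widths $n_\ell$ and Fisher rank $d$, and a student of widths $m_\ell\ge n_\ell$, we prove
$$
2\lambda=d+\sum_{\ell=1}^{L-1}(m_\ell-n_\ell)\,n_{\ell+1}.
$$
The cost of the extra width does not depend on the grid size. The reason is that B-splines are local. A cancellation has to be arranged separately in every part of the grid, whereas a disconnection is paid for once.

*Contributions.*

1. We determine the learning coefficient of overparameterized KANs of any depth on fine grids, with a bounded remainder in the regret (Theorem 3).
2. We prove that pruning a posterior draw by grid coverage recovers the teacher without refitting, although the deleted spline coefficients do not shrink (Theorem 4).
3. We show that the Fisher log-determinant of the unpruned network, at a posterior draw, equals the regret up to a term bounded in probability (Theorem 4).

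*Outline.* Section II defines the model and reduces regret to prior mass. Section III gives the exact complexity, and Section IV its consequences for pruning. Section V discusses related work and limitations. The appendices contain the main proofs.

## II. Prior Geometry of Fixed-Basis KANs

### A. Student and teacher

Inputs lie in $\mathcal X=[-1,1]^n$, and their law $P_X$ has a positive density. Responses are $Y=f(X)+\mathcal N(0,\sigma^2)$ with $\sigma$ known.

We use the dictionary of [2]. Fix $G\ge k\ge2$, put $\Delta=2/G$, and take the knots $-1+i\Delta$ for $-k\le i\le G+k$. Let $b_1,\dots,b_{G+k}$ be the B-splines of degree $k$. They sum to one on $[-1,1]$ and vanish outside
$$\Gamma=[-1-k\Delta,\,1+k\Delta]\subset[-3,3].$$
The SiLU atom is $b_0(z)=zs(z)$, where $s(z)=1/(1+e^{-z})$. It satisfies $b_0(-z)=b_0(z)-z$.

The nodes of layer $0$ are the input coordinates. Every later node is
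$$
h_i=\sum_j\Big(a_{ij}\,b_0(h_j)+\sum_{r\ge1}c_{ijr}\,b_r(h_j)\Big),
$$
where $j$ runs over the preceding layer.

The *student* $f_\theta$ has depth $L\ge2$ and widths $m_0=n,m_1,\dots,m_L=1$. Its coefficients range over the box $\Theta$ with sides $[-B,B]$. The prior $\pi$ has a density on $\Theta$ bounded above and below by positive constants. The Fisher matrix is $\mathcal I(\theta)=\sigma^{-2}\mathbb E[\nabla_\theta f_\theta\nabla_\theta f_\theta^\top]$.

The data come from a *teacher* $f^*=f^*_\vartheta$ of widths $n_0=n,n_1,\dots,n_L=1$, with $1\le n_\ell\le m_\ell$ and coefficients in $(-B,B)$. Its nodes and coefficients carry a star. We write $d$ for the rank of its own Fisher matrix.

A teacher is *$T$-resolved* if its hidden nodes take values in $(-1,1)$ and there are teacher nodes $y_0,\dots,y_{L-2}$, with $y_\ell$ in layer $\ell$, and points $x^{(1)},\dots,x^{(T)}\in\mathcal X$ such that
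$$
|y_\ell(x^{(t)})-y_\ell(x^{(t')})|>2(k+1)\Delta\qquad\text{for all }\ell\text{ and all }t\ne t'. \tag{1}
$$
This is an open condition. For example, if one node in each hidden layer is close to $x_1/2$, then (1) holds with $T$ about $G/(4k+4)$.

### B. Prior mass and regret

For $N$ independent observations, let $\mathcal L_N(\theta)$ be the likelihood ratio of the student to the teacher. The regret of the Bayesian mixture is
$$
\mathrm{Reg}_N=-\mathbb E\log Z_N,\qquad Z_N=\int\mathcal L_N\,d\pi .
$$
A spline network is not analytic in $\theta$, so the asymptotic theory of [4] does not apply directly. We work with a weak norm. List the dyadic subcubes of $\mathcal X$ as $\Omega_1,\Omega_2,\dots$ and set
$$
|g|_w=\sum_i2^{-i}\Big|\int_{\Omega_i}g\,dP_X\Big|,\qquad
W_\varepsilon(\vartheta)=\{\theta\in\Theta:|f_\theta-f^*_\vartheta|_w\le\varepsilon\}.
$$
Then $|g|_w\le\|g\|_{L^2(P_X)}\le\|g\|_\infty$. Positive constants $c,C$ never depend on $N$ or $\varepsilon$.

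**Proposition 1 (Prior mass determines regret).** *Suppose that, for small $\varepsilon$,*
$$
\pi\{\|f_\theta-f^*\|_\infty\le\varepsilon\}\ge c\,\varepsilon^{2\lambda},\qquad \pi(W_\varepsilon)\le C\varepsilon^{2\lambda}. \tag{2}
$$
*Then $\mathrm{Reg}_N=\lambda\log N+O(1)$. Moreover, for every $\eta>0$ there is $C_\eta$ such that, for large $N$, the expected posterior mass of any measurable $H\subset\Theta$ is at most*
$$
\eta+C_\eta N^{\lambda}\int_H e^{-\sqrt N|f_\theta-f^*|_w}\,d\pi . \tag{3}
$$

*Proof.* On the uniform ball of radius $N^{-1/2}$ we have $\mathbb E|\log\mathcal L_N(\theta)|\le C$. Restrict $Z_N$ to this ball and apply Jensen's inequality. This gives $\log Z_N\ge-\lambda\log N-\Xi_N$ with $\mathbb E|\Xi_N|\le C$, and hence the upper bound on the regret.

For the lower bound, put
$$
S_i=N^{-1/2}\sum_{j\le N}(Y_j-f^*(X_j))\mathbf 1_{\Omega_i}(X_j),\qquad S=\sum_i2^{-i}|S_i| .
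$$
Under any $\theta\in\Theta$ the summands are uniformly sub-Gaussian, and $\mathbb E_\theta S_i=\sqrt N\int_{\Omega_i}(f_\theta-f^*)\,dP_X$. By convexity, $\mathbb E_\theta\exp\sum_i2^{-i}|S_i-\mathbb E_\theta S_i|\le C$. A change of measure therefore gives
$$
\mathbb E\Big[e^{-S}\int_H\mathcal L_N\,d\pi\Big]=\int_H\mathbb E_\theta e^{-S}\,d\pi\le C\int_He^{-\sqrt N|f_\theta-f^*|_w}\,d\pi . \tag{4}
$$
For $H=\Theta$, the right side is at most $CN^{-\lambda}$ by (2). Since $\mathbb ES\le C$, Jensen's inequality yields $\mathbb E\log Z_N\le-\lambda\log N+C$.

Finally, $S$ and $\Xi_N$ are bounded outside an event of probability $\eta$. Dividing by $Z_N$ off that event turns (4) into (3). ∎

## III. Exact Complexity

### A. Disconnecting surplus nodes

A *selection* $\iota$ keeps $n_\ell$ student nodes in each layer, and the other nodes are *surplus*. A *cut edge* runs from a surplus node to a kept node. Every selection has
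$$
\kappa=\sum_{\ell=1}^{L-1}(m_\ell-n_\ell)\,n_{\ell+1}
$$
cut edges, and we assume $\kappa\ge1$. The cost $\gamma$ of silencing one cut edge depends on how few atoms its source can expose. We treat two regimes.

- **Free:** $B\ge4$. A node can leave the grid, where it exposes only SiLU. Put $\gamma=1$.
- **Confined:** $B\le1/(2\max_\ell m_\ell)$ and $n_0\ge n_1\ge\dots\ge n_{L-1}$. The bound on $B$ keeps every hidden node in $(-1,1)$. On one knot interval there, the dictionary has dimension $k+1$ modulo constants. Put $\gamma=k+1$.

**Proposition 2 (Mass of a disconnection).** *Suppose that the teacher's hidden nodes take values in $(-1,1)$ and that its Fisher rank is constant near $\vartheta$. In either regime, for small $\varepsilon$,*
$$\pi\{\|f_\theta-f^*\|_\infty\le\varepsilon\}\ge c\,\varepsilon^{d+\gamma\kappa}.$$

*Proof.* Copy the teacher onto the kept nodes. Make each surplus node a constant $z_0$ by setting all spline coefficients of one edge from a kept node equal to $z_0$. Take $z_0=7/2$ in the free regime, and a point of $(-B,B)$ that is not a knot in the confined regime. Set the remaining coefficients to zero.

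Near this parameter, $\gamma\kappa$ independent linear conditions make all cut edges constant on the ranges of their sources. Under these conditions the student computes $f^*_{\vartheta'}$, where $\vartheta'$ consists of the kept coefficients with those constants absorbed. The map $\theta\mapsto\vartheta'$ is linear and onto.

By the constant rank theorem, $\{f_\theta=f^*\}$ thus contains a $C^1$ manifold of codimension $d+\gamma\kappa$ in the interior of $\Theta$. The bound follows because $\theta\mapsto f_\theta$ is Lipschitz in the uniform norm. ∎

### B. The learning coefficient

The main theorem says that all other ways of approximating the teacher, taken together, have no larger order of mass. Put
$$
D=\max(k,n_1,\dots,n_{L-1})+2,\qquad M=m_1+\dots+m_{L-2},
$$
with $M=0$ when $L=2$.

**Theorem 3 (Exact learning coefficient).** *In either regime, let $T\ge(2M+1)\,D\,(\gamma\kappa+1)$. For Lebesgue-almost every $T$-resolved teacher, (2) holds with*
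$$
2\lambda=d+\gamma\kappa .
$$
*Consequently,*
$$
\pi\{\|f_\theta-f^*\|_{L^2(P_X)}\le\varepsilon\}\asymp\varepsilon^{d+\gamma\kappa},\qquad
\mathrm{Reg}_N=\frac{d+\gamma\kappa}{2}\log N+O(1).
$$

The proof runs as follows in the free regime. Let $a_\iota(\theta)\in\mathbb R^\kappa$ collect the SiLU coefficients of the cut edges, and put
$$A(\theta)=\min_\iota|a_\iota(\theta)|.$$
Near each point $x^{(t)}$, a block of spline coefficients can move every hidden node separately. We show that some derivative along this block, of order at most $D$, moves the student away from all nearby teachers at a rate of at least $cA(\theta)$. This holds however degenerate the student is. Matching a teacher to accuracy $\varepsilon$ near $x^{(t)}$ therefore has conditional probability at most $C(\varepsilon/A)^{1/D}$.

By (1), enough of the blocks are disjoint for these bounds to multiply to $C(\varepsilon/A)^{\kappa+1}$. Integrating over the SiLU coefficients gives $\varepsilon^\kappa$, and averaging over teachers supplies the factor $\varepsilon^d$. Appendix A gives the full argument. Example 10 there shows that the formula fails if the width is allowed to grow on a fixed grid.

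For comparison, the surplus units of a ReLU multilayer perceptron can be dead on an open set of parameters. On bounded inputs its learning coefficient then has a bound independent of the width [11]. A KAN node off the grid still transmits through SiLU, and Theorem 3 gives the exact cost of this.

## IV. Consequences for KAN Pruning

Call a hidden node *uncovered* if its range on $\mathcal X$ misses $\Gamma$. Every B-spline on an edge leaving such a node has zero exposure, of the kind called noncoverage in [1].

**Theorem 4 (The posterior prunes by coverage).** *In the free regime, let $T$ be as in Theorem 3. The following holds for almost every $T$-resolved teacher. Draw $\theta_N$ from the posterior, and let $\hat f_N$ be the network obtained by deleting its uncovered nodes.*

1. *With probability tending to one, $\hat f_N$ has exactly the teacher's widths. Up to order and sign, its hidden nodes converge to the teacher's, uniformly on $\mathcal X$ and in probability. Moreover, $\|\hat f_N-f^*\|_\infty=O_P(N^{-1/2})$.*
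2. *The largest $d+\kappa$ eigenvalues of $\mathcal I(\theta_N)$ are bounded away from zero in probability, and the others are $O_P(1/N)$. Hence, for every fixed positive definite $\Sigma_0$,*
$$
\tfrac12\log\det\!\big(I+N\Sigma_0^{1/2}\mathcal I(\theta_N)\Sigma_0^{1/2}\big)=\mathrm{Reg}_N+O_P(1).
$$
3. *Suppose that $\pi$ is a product measure. Given the data and the set of uncovered nodes, the spline coefficients on edges leaving those nodes have exactly their prior law.*

The proof is in Appendix B. The rule in part 1 uses no threshold, sparsity penalty or knowledge of the teacher's widths. By contrast, consider a rule that deletes a node only when all its outgoing coefficients fall below a threshold tending to zero. By part 3, it retains every surplus node with probability tending to one.

Part 2 depends on where the Fisher matrix is evaluated. Pad the teacher with zero coefficients. Edges into surplus nodes then have zero score, and cut edges only shift kept nodes by constants. The Fisher rank at this sparse parameter is $d$, so its log-determinant falls short of the regret by $\frac\kappa2\log N+O(1)$.

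## V. Discussion and Conclusion

### A. Conclusion

On a fine grid, the Bayesian complexity of an overparameterized KAN is the teacher's Fisher rank plus the cost of cutting off the surplus nodes. Each cut edge costs the smallest number of nonconstant dictionary directions its source can expose. When nodes can leave the grid, the posterior carries out this cut, and coverage reveals it.

### B. Related Work

Effective exposure and the log-determinant score for KANs are from [1]. Prior mass as complexity follows Feder, Urbanke and Fogel [3] and singular learning theory [4]. The regular case is due to Clarke and Barron [5].

Exact learning coefficients are known for tanh networks with one input and one hidden layer [8] and for deep linear networks [9]. Aoyagi [10] relates ReLU networks to the linear case, and Graziani [13] studies polynomial networks through the rank of the differential. The closest results for overparameterized nonlinear networks are upper bounds: those of Watanabe [7] and Kurumadani [12] for one hidden layer, and of Nagayasu and Watanabe [11] for deep ReLU networks. Proposition 2 and Example 10 follow the approach of [7], [11]. The new part of Theorem 3 is the matching bound, and we know of no earlier exact value for an overparameterized KAN.

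Averaging over the teacher is the idea behind Rissanen's almost-everywhere lower bound [6]. Matching neurons through complex poles goes back to Fefferman [15], and was developed further in [16]. Identifiability of shallow analytic KANs is studied in [17]. Theorem 4 is analogous to the emptying of superfluous mixture components found by Rousseau and Mengersen [14].

### C. Limitations and Open Questions

The student and teacher share their depth and grid. The prior is compactly supported, so an untruncated Gaussian is not covered. Neither are values of $B$ between the two regimes. The excluded null set may contain structured teachers, such as those with missing edges. The constants depend on the teacher and the grid, and Theorem 4 concerns the exact posterior rather than gradient training. The largest width for which the formula holds on a given grid remains open.

## Appendix A. Proof of the Exact Learning Coefficient

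### A. Patterns and regular teachers

*Definable* means globally subanalytic. On bounded sets, the networks and their first derivatives are definable. We use four standard facts.

- **(F1)** The boundary of a definable set is null, and the fiber dimension formula holds. The number of connected components is bounded in a definable family. Every point in the closure of a definable set is the endpoint of an analytic arc in the set [19].
- **(F2)** In a definable family of subsets of $\mathcal X$ with empty interior, each member meets $O(2^{i(n-1)})$ dyadic cubes of level $i$, uniformly over the family [20].
- **(F3)** For a bounded definable family $E_\varepsilon$, the volume either vanishes for small $\varepsilon$ or is asymptotic to some $c\varepsilon^a|\log\varepsilon|^b$ [21].
- **(F4)** If $|g^{(r)}|\ge\alpha$ on an interval and $r\ge1$, then $\{|g|\le\varepsilon\}$ has length at most $C_r(\varepsilon/\alpha)^{1/r}$ [22].

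A *cell* is a knot interval or one of the two half-lines outside $\Gamma$. A *pattern* assigns a cell to every node other than the output. Replace each edge function by its formula $a\,b_0+P$ on the cell of its source, where $P$ is a polynomial of degree at most $k$. This gives a *pattern network* $F(\theta,x)$, analytic in all $\theta$ and all $x\in\mathbb R^n$.

A parameter *has the pattern on $U$* if each node maps $U$ into the closure of its cell. The network and the pattern network then agree on $U$, node by node.

Assign each knot to the cell on its right. For every $\theta$, the patterns then partition $\mathcal X$, and the boundaries of the parts have empty interior. Hence (F2) gives the following.

- **(Cover)** Given finitely many dyadic cubes, $\Theta$ is a finite union of compact definable sets $\Theta'$, on each of which the student has a fixed pattern on a fixed dyadic subcube of each given cube.

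A $T$-resolved teacher is *regular* if the following hold throughout a neighborhood of it.

- **(R1)** The SiLU coefficients are nonzero, have distinct absolute values, and form a matrix of maximal rank in each layer.
- **(R2)** The Fisher rank is constant. So is the rank of $\vartheta\mapsto F^*(\vartheta,\cdot)$ for each teacher pattern.
- **(R3)** The set of $x$ at which two non-output nodes lie on knots has dimension at most $n-2$. It is empty if $n=1$.

Almost every $T$-resolved teacher is regular. For (R2), the ranks are definable and take finitely many values. For (R3), the spline coefficients can add a constant to any hidden node, and these shifts act triangularly on node values. The values of two distinct nodes therefore form a submersion in $(x,\vartheta)$, and (F1) applies.

### B. Matching nodes

Fix a student and a teacher pattern network, with their parameters. Let $V_\ell$ be the sum of $\mathbb R$ and the $\mathbb Q$-span of all their nodes in layers at most $\ell$, with $V_{-1}=\mathbb R$. Let $K_\ell$ be the field generated over $\mathbb R(x)$ by the functions $e^z$, $z\in V_\ell$. By induction, $V_\ell\subset K_{\ell-1}$.

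A node of layer $\ell$ is *old* if it lies in $V_{\ell-1}$, and *new* otherwise. If $h$ is old, then $b_0^{(r)}(h)\in K_{\ell-1}$ for every $r$.

We use Ax's theorem [18] in the following form. If real-analytic functions $u_1,\dots,u_p$ on $\mathbb R^n$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb R(u_1,\dots,u_p,e^{u_1},\dots,e^{u_p})$ has transcendence degree at least $p+\operatorname{rank}(\partial u_i/\partial x_j)$ over $\mathbb R$.

**Lemma 5 (Independence).** *Let $z_1,\dots,z_q\in V_\ell$.*

1. *If they are $\mathbb Q$-linearly independent modulo $V_{\ell-1}$, then the $e^{z_i}$ are algebraically independent over $K_{\ell-1}$.*
2. *If they lie outside $V_{\ell-1}$ and are distinct up to sign, then $1$ and the functions $b_0^{(r)}(z_i)$, $r\ge0$, are linearly independent over $K_{\ell-1}$.*

*Proof.* Extend the $z_i$ and a basis of $V_{\ell-1}/\mathbb R$ to a basis $u_1,\dots,u_p$ of $V_\ell/\mathbb R$. Its Jacobian has rank $n$, since $V_\ell$ contains the inputs. By Ax's theorem, $K_\ell$ has transcendence degree at least $p+n$. It is algebraic over $\mathbb R(x,e^u)$, so these $p+n$ generators are algebraically independent. Part 1 follows, because $K_{\ell-1}$ is algebraic over the field generated by $x$ and the $e^{u_j}$ with $u_j\in V_{\ell-1}$.

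For part 2, $b_0^{(r)}(z_i)$ is a polynomial of degree exactly $r+1$ in $s(z_i)$, with coefficients in $K_{\ell-1}$. A nontrivial relation would thus express an element of $K_{\ell-1}$ as a nonempty sum of nonconstant polynomials in distinct $s(z_i)$.

Choose $u_1,\dots,u_p\in V_\ell$, independent modulo $V_{\ell-1}$, such that $e^{-z_i}=c_ie^{\nu_i\cdot u}$. Here $\nu_i\in\mathbb Z^p\setminus\{0\}$, and $c_i\in K_{\ell-1}$ is a positive function. By part 1 we may replace each $e^{u_j}$ by a power $w^{\mu_j}$ of an indeterminate, with a generic integer vector $\mu$. We then evaluate the coefficients at a generic $x$.

Using $s(-z)=1-s(z)$, we obtain a constant sum of nonconstant polynomials in $1/(1+c_iw^{d_i})$, where $c_i>0$, $d_i\ge1$, and the pairs $(c_i,d_i)$ are distinct. Take $d_i$ maximal. The corresponding term has a pole at $c_i^{-1/d_i}e^{\mathrm i\pi/d_i}$, and no other term does. This is a contradiction. ∎

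Assume (R1). A teacher node in layer $\ell+1$ satisfies
$$
h^*_q-\sum_va^*_{qv}\,b_0(h^*_v)\in K_{\ell-1}. \tag{5}
$$
By Lemma 5 and induction, the teacher's nodes in each layer are new and distinct up to sign. In particular they are nonconstant. Hence the teacher's nodes avoid the knots on an open dense subset of $\mathcal X$.

In the confined regime, the teacher's nodes in a hidden layer $\ell$ are also algebraically independent over $K_{\ell-2}$. Indeed, suppose that the nodes of layer $\ell-1$ are $\mathbb Q$-independent modulo $V_{\ell-2}$, as the inputs are. By Lemma 5, their images under $b_0$ are algebraically independent over $K_{\ell-2}$. The SiLU matrix has independent rows, so (5) gives the claim for layer $\ell$. Since $V_{\ell-1}\subset K_{\ell-2}$, the induction continues.

**Lemma 6 (Matching).** *Suppose that $F(\theta,\cdot)=F^*(\vartheta,\cdot)$ and that (R1) holds. Then every teacher node equals, up to sign, a student node of the same layer that reaches the output along edges with nonzero SiLU coefficients.*

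*If $a_\iota(\theta)=0$, the nodes that reach the output in this way are exactly the kept nodes, so $\iota$ is unique. The SiLU coefficients between kept nodes are then the teacher's, multiplied by the sign of the receiving node.*

*Proof.* Start from the output. If $h_i=\epsilon h_q^*$ with $\epsilon=\pm1$, compare the coefficients of $b_0(h^*_v)$ by Lemma 5:
$$
\sum_{j:\,h_j=\pm h_v^*}a_{ij}=\epsilon\,a^*_{qv}\ne0 .
$$
Downward induction gives the first claim. If $a_\iota=0$, a path of nonzero SiLU coefficients to the output visits only kept nodes. The teacher's nodes are distinct up to sign, so they use up all the kept nodes. Each sum above then has a single nonzero term. ∎

### C. One cube

Fix a regular teacher $\vartheta_0$ and a dyadic cube $U$ on which its nodes avoid the knots. Let $\theta_0\in\Theta$ have a pattern on $U$, with $f_{\theta_0}=f^*_{\vartheta_0}$ there. Let $F,F^*$ be the two pattern networks.

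For each $\ell\le L-2$, choose by Lemma 6 a student node equal to $\pm y_\ell$, and call it a *carrier*. The *variables* of $U$ are the SiLU coefficients and the coefficients of the B-splines active on the cells of the pattern. The *block* of $U$ consists of the spline variables on edges leaving carriers.

A carrier's cell lies in $[-1,1]$, where the active B-splines span the polynomials of degree at most $k$. For each hidden node $j$ and each such polynomial $g$, the block therefore contains a direction $\xi(j,g)$ that adds $g$ to the edge from the preceding carrier to $j$.

Let $a^U_\iota(\theta)\in\mathbb R^{\gamma\kappa}$ be $a_\iota(\theta)$ in the free regime. In the confined regime, append the nonconstant coefficients of the polynomials $P$ on the cut edges. This linear map is onto. Put $A_U=|a^U_\iota|$ if some $\iota$, necessarily unique, has $a_\iota^U(\theta_0)=0$. Otherwise put $A_U=1$. In the first case the carriers are kept nodes, so $A_U$ never depends on the block.

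**Lemma 7 (Cost of cancellation on one cube).** *There are a box $\mathcal O$ around $\theta_0$, a neighborhood $Q$ of $\vartheta_0$, and an analytic vector function $\Phi$ on $\mathcal O$, depending only on the variables of $U$, with the following properties.*

1. *If $\theta\in\mathcal O$ has the given pattern on $U$ and $\vartheta\in Q$, then $|\Phi(\theta)|\le C|f_\theta-f^*_\vartheta|_w$.*
2. *For any fixed values of the coordinates outside the block, the set $\{|\Phi|\le\varepsilon\}$ has volume at most $C(\varepsilon/A_U)^{1/D}$ in the block.*

*Proof.* **Step 1: the residual.** Let $d_U$ be the rank of $\vartheta\mapsto F^*(\vartheta)$. Choose $d_U$ dyadic subcubes of $U$ whose vector of $P_X$-integrals $\Lambda$ makes $\Lambda F^*$ a submersion at $\vartheta_0$. By (R2), $F^*$ is constant on the local fibers of $\Lambda F^*$. Let $\chi$ be an analytic local section of $\Lambda F^*$ through $\vartheta_0$. Then $F^*(\chi(\Lambda F^*(\vartheta)))=F^*(\vartheta)$ near $\vartheta_0$.

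For dyadic $\Omega\subset U$, put
$$
\vartheta(\theta)=\chi(\Lambda F(\theta)),\qquad
\Phi_\Omega(\theta)=\int_\Omega\big(F(\theta)-F^*(\vartheta(\theta))\big)\,dP_X .
$$
Since $F^*\circ\chi$ is Lipschitz, any finite list of the $\Phi_\Omega$ has property 1.

Consider all derivatives $\partial_\xi^r\Phi_\Omega$ with $0\le r\le D$ and $\xi=\xi(j,g)$. The ring of analytic germs at $\theta_0$ is Noetherian. So finitely many of these derivatives, $\psi_i=\partial_{\xi_i}^{r_i}\Phi_i$, generate the same ideal as all of them. Let $\Phi=(\Phi_i)$. We will prove that
$$
A_U\le C\max_i|\psi_i|\qquad\text{near }\theta_0. \tag{6}
$$

Given (6), property 2 follows. We may assume that $\varepsilon<A_U/C$. Then $\{|\Phi|\le\varepsilon\}$ is covered by the sets $\{|\Phi_i|\le\varepsilon,\ |\psi_i|\ge A_U/C\}$ with $r_i\ge1$. On a line parallel to $\xi_i$, the second inequality defines boundedly many intervals, by (F1). Apply (F4) on each interval and integrate over the lines.

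**Step 2: reduction to an arc.** Suppose that (6) fails. Apply (F1) to the set $\{(\theta,\delta):\max_i|\psi_i(\theta)|<\delta A_U(\theta)\}$ at the point $(\theta_0,0)$. We obtain an analytic arc $\theta(\tau)$ from $\theta_0$ and an integer $p\ge1$ with
$$
A_U(\theta(\tau))\asymp\tau^{p-1},\qquad \psi_i(\theta(\tau))=O(\tau^p).
$$
Every element of the ideal is then $O(\tau^p)$ along the arc. We will find a selection with $a_\iota^U(\theta(\tau))=O(\tau^p)$. This forces $A_U=|a^U_\iota|$, which is a contradiction.

Let $\mathcal R=\mathbb R[\tau]/(\tau^p)$ and $\mathcal R'=\mathcal R[\zeta]/(\zeta^{D+1})$. For a direction $\xi$, expand the student at $\theta(\tau)+\zeta\xi$ and the teacher at $\vartheta(\theta(\tau)+\zeta\xi)$ over $\mathcal R'$. Their outputs are equal, since each coefficient of the difference is analytic in $x$ and integrates to zero on every dyadic subcube of $U$.

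Form $V_\ell$ and $K_\ell$ from the *base values* of the nodes, meaning their values at $\tau=\zeta=0$. By Taylor expansion, each node of layer $\ell$ is its base value plus a nilpotent element of $K_{\ell-1}\otimes\mathcal R'$.

We prove two statements for $\ell=L,\dots,1$ by downward induction.

- The teacher nodes $v$ of layer $\ell$ have distinct partners $\iota(v)$ and signs $\epsilon_v$ such that $h_{\iota(v)}=\epsilon_vh_v^*$ over $\mathcal R'$, for every direction $\xi$.
- The entries of $a_\iota^U$ on edges leaving layer $\ell$ vanish in $\mathcal R$.

The case $\ell=L$ is the equality of outputs. Assume the case $\ell+1$. For each teacher node $q$ of that layer,
$$
\sum_j(\alpha_{qj}b_0+P_{qj})(h_j)=\sum_v(a^*_{qv}b_0+P^*_{qv})(h_v^*). \tag{7}
$$
Here the student's edges into $\iota(q)$ have been multiplied by $\epsilon_q$. The directions change only spline coefficients, so $\alpha_{qj}$ lies in $\mathcal R$ and does not depend on $\xi$.

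**Step 3: new nodes.** Group the new nodes of layer $\ell$ by base value, up to sign. In a group with base value $z$, write $\pm h_j=z+\eta_j$. If the group contains a teacher node $v$, choose the sign of $z$ so that $h_v^*=z+\eta^*$. Expand (7) and compare the coefficients of $b_0^{(r)}(z)$ by Lemma 5:
$$
\sum_{j\text{ in the group}}\alpha_{qj}\,\eta_j^r=a^*_{qv}\,(\eta^*)^r\qquad(r\ge0). \tag{8}
$$
The right side is zero if the group has no teacher node.

Fix $j$ in the group and take the direction $\xi(j,\pm1)$. It adds $\zeta$ to $\eta_j$ and leaves the other student nodes of this layer free of $\zeta$. If the group has no teacher node, the coefficient of $\zeta$ for $r=1$ gives $\alpha_{qj}=0$.

Otherwise, $r=0$ shows that $\mu_q=\sum_j\alpha_{qj}=a^*_{qv}$ is a unit of $\mathcal R$. By $r=1$, the element $\eta^*$ is affine in $\zeta$ with slope $\beta_j=\alpha_{qj}/\mu_q$. In particular, $\beta_j$ does not depend on $q$. The coefficient of $\zeta^2$ for $r=2$ gives $\beta_j=\beta_j^2$.

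The ring $\mathcal R$ is local, so each $\beta_j$ is $0$ or $1$. As $\sum_j\beta_j=1$, exactly one node of the group has $\beta_j=1$. Call it $\iota(v)$. All other $\alpha_{qj}$ in the group vanish. For an arbitrary direction, (8) with $r=0,1$ now gives $\eta_{\iota(v)}=\eta^*$. This proves the first statement.

**Step 4: old nodes.** Let $j$ be any surplus node of layer $\ell$, and let $y$ be the preceding carrier. Use the direction $\xi(j,g)$. By Step 3, $h_v^*$ and $a^*_{qv}$ are free of $\zeta$. For $1\le r\le D$, the coefficient of $\zeta^r$ in (7) therefore gives
$$
\big(\alpha_{qj}b_0^{(r)}+P_{qj}^{(r)}\big)(h_j)\;g(y)^r\in\mathcal M. \tag{9}
$$
Here the nodes are taken at $\zeta=0$, and $\mathcal M$ is the $\mathcal R$-span of $1$ and the $(h_v^*)^i$ with $1\le i\le k$. By rank-nullity for multiplication by $\tau$,
$$
\dim_{\mathbb R}\{u\in\mathcal M:\tau u=0\}=\dim_{\mathbb R}\mathcal M/\tau\mathcal M\le kn_\ell+1. \tag{10}
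$$

Choose $r\in\{D-1,D\}$ such that the base value of $b_0^{(r)}(h_j)$ is not identically zero. Step 6 shows that this is possible. Since $r>k$, the polynomial term in (9) vanishes. By polarization, the powers $g^r$ span all polynomials of degree at most $kr$.

Suppose that $\alpha_{qj}\ne0$ in $\mathcal R$. Multiplying (9) by a suitable power of $\tau$ gives
$$
\tau^{p-1}b_0^{(r)}(h_j)\,y^i\in\mathcal M\qquad(0\le i\le kr).
$$
These elements are killed by $\tau$. They are linearly independent over $\mathbb R$, because the base value of $y$ is nonconstant. Since $r>n_\ell$, this contradicts (10). Thus $\alpha_{qj}=0$, which completes the induction in the free regime.

**Step 5: the confined regime.** Suppose that $P_{qj}$ has degree $r\ge1$ over $\mathcal R$, with leading coefficient $\beta\ne0$. Taking $g(z)=z$ in (9) gives $\beta y^r\in\mathcal M$.

The base values of the $h_v^*$ are algebraically independent over $K_{\ell-2}$, and this field contains the base value of $y$. So $1$, $y^r$ and the $(h^*_v)^i$ have $\mathbb R$-independent base values, and hence are independent over $\mathcal R$. This forces $\beta=0$, a contradiction. Thus $P_{qj}$ is constant, which completes the induction in the confined regime.

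**Step 6: consecutive derivatives of SiLU have no common zero.** For $r\ge1$ put $u=s^{(r-1)}$. Then
$$b_0^{(r)}=zu'+ru,\qquad b_0^{(r+1)}=zu''+(r+1)u'.$$
At a common zero we would have $(r+1)u'^2=ruu''$.

By Rolle's theorem and $s'=s(1-s)$, the function $u$ is a polynomial in $s$ whose roots $\rho$ are simple and lie in $[0,1]$. Each factor
$$|s-\rho|=\frac{|(1-\rho)e^z-\rho|}{1+e^z}$$
has a logarithm with negative second derivative wherever the factor is nonzero. Hence $u'^2>uu''$ off the zeros of $u$. The same holds at the zeros, which are simple. So $(r+1)u'^2>ruu''$ everywhere. ∎

### D. Many cubes

From now on, $Q$ is a sufficiently small compact box of regular teachers around $\vartheta_0$.

**Proposition 8 (Mass near the teacher class).** *There is a definable family $E_\varepsilon\subset\Theta$ that contains $W_\varepsilon(\vartheta)$ for all $\vartheta\in Q$ and all small $\varepsilon$, and satisfies $\operatorname{vol}E_\varepsilon\le C\varepsilon^{\gamma\kappa}$. In the free regime, for all $R\ge1$,*
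$$
\operatorname{vol}\big(E_\varepsilon\cap\{A>R\varepsilon\}\big)\le C\varepsilon^\kappa/R . \tag{11}
$$

*Proof.* Move the points $x^{(t)}$ slightly so that they lie in dyadic cubes on which the teacher's nodes avoid the knots. Apply (Cover), and fix one set $\Theta'$ with its subcubes $U_1,\dots,U_T$.

By compactness, it suffices to work near one point $\theta_0\in\Theta'$. If $f_{\theta_0}\ne f^*_{\vartheta_0}$, then $|f_\theta-f^*_\vartheta|_w$ is bounded below near $(\theta_0,\vartheta_0)$, and there is nothing to cover. Otherwise Lemma 7 applies to every $U_t$. It gives functions $\Phi^{t}$ on a common box, and we take the set on which all $|\Phi^t|\le C\varepsilon$.

Fix $t$, and suppose that a variable of $U_t$ belongs to the block of some $U_{t'}$ with $t'\ne t$. That variable multiplies a B-spline on an edge leaving a node $j$ in a layer $\ell\le L-2$. The support of this B-spline has length $(k+1)\Delta$. It contains the cell of $j$ on $U_t$ and, because the grid is symmetric, one of the values $\pm y_\ell(x^{(t')})$. By (1), a hidden node $j$ allows at most two such $t'$, and an input node allows none. So the variables of $U_t$ meet at most $2M$ other blocks.

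Choose cubes one at a time, each time discarding those whose blocks meet the variables of the chosen cube. By the assumption on $T$, we can choose $D(\gamma\kappa+1)$ cubes. Their blocks are disjoint, and no $\Phi^t$ depends on a block chosen later.

Put $\bar A=\min_tA_{U_t}$. This depends on no block. Indeed, if some $A_{U_t}$ is nonconstant, then $a_\iota(\theta_0)=0$, and by Lemma 6 the carriers of every cube are kept nodes.

Integrate over the chosen blocks in reverse order. By Lemma 7, the result is at most
$$
C\min\{1,(\varepsilon/\bar A)^{\gamma\kappa+1}\}.
$$
Each $a_\iota^{U_t}$ maps onto $\mathbb R^{\gamma\kappa}$, so $\operatorname{vol}\{\bar A\le u\}\le Cu^{\gamma\kappa}$. Summing over dyadic ranges of $\bar A$ gives total volume at most $C\varepsilon^{\gamma\kappa}$, and at most $C\varepsilon^{\gamma\kappa}/R$ on $\{\bar A>R\varepsilon\}$. In the free regime $\bar A\ge cA$, which gives (11). ∎

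**Lemma 9 (Averaging over teachers).** *There is a constant $C$ such that, for every definable family $E'_\varepsilon\subset\Theta$,*
$$
\int_Q\limsup_{\varepsilon\to0}\frac{\operatorname{vol}(E'_\varepsilon\cap W_\varepsilon(\vartheta))}{\varepsilon^{d+\gamma\kappa}}\,d\vartheta\le C\limsup_{\varepsilon\to0}\frac{\operatorname{vol}E'_\varepsilon}{\varepsilon^{\gamma\kappa}},
$$
*where the left side is read as an upper integral.*

*Proof.* Choose $d$ points at which the gradients $\nabla_\vartheta f^*$ at $\vartheta_0$ are independent. We may take them in dyadic cubes on which the teacher's nodes avoid the knots. Apply (Cover), and fix one set $\Theta'$.

A linear combination of the teacher's partial derivatives is analytic on each of these cubes. If it vanishes on all the subcubes, it vanishes at the $d$ points, and hence on $\mathcal X$. So there are $d$ dyadic cubes inside the subcubes whose integrals $\Lambda$ make $\vartheta\mapsto\Lambda f^*_\vartheta$ a submersion at $\vartheta_0$.

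The volume of $E'_\varepsilon\cap W_\varepsilon(\vartheta)\cap\Theta'$ is at most
$$
v(\varepsilon,\vartheta)=\operatorname{vol}\{\theta\in E'_\varepsilon\cap\Theta':|\Lambda f_\theta-\Lambda f^*_\vartheta|\le C\varepsilon\}.
$$
By Fubini's theorem, $\int_Qv\,d\vartheta\le C\varepsilon^d\operatorname{vol}E'_\varepsilon$. On $\Theta'$, the map $\theta\mapsto\Lambda f_\theta$ agrees with an analytic map. By (F3), $\varepsilon^{-d-\gamma\kappa}v(\varepsilon,\vartheta)$ therefore has a limit in $[0,\infty]$ for each $\vartheta$. Apply Fatou's lemma and sum over the sets $\Theta'$. ∎

By (R2), $f_\vartheta^*$ is locally a $C^1$ function of the vector $\Lambda f^*_\vartheta$ in this proof. For later use we record the consequence
$$
\|f^*_\vartheta-f^*_{\vartheta'}\|_\infty\le C|f^*_\vartheta-f^*_{\vartheta'}|_w\qquad(\vartheta,\vartheta'\in Q). \tag{12}
$$

*Proof of Theorem 3.* Proposition 8 and Lemma 9 give $\pi(W_\varepsilon(\vartheta))=O(\varepsilon^{d+\gamma\kappa})$ for almost every $\vartheta\in Q$. Countably many such boxes cover the regular teachers. Proposition 2 gives the other half of (2), and Proposition 1 gives the regret. ∎

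Some relation between the width and the grid is necessary.

**Example 10 (Cancellation at very large width).** Take the free regime with $L=2$ and a teacher as in Proposition 2. There are $\kappa$ surplus nodes, each with $p=n(G+k+1)$ incoming coefficients. Put $J=2p$, and confine these coefficients to within $\varepsilon^{1/J}$ of those producing the constant $7/2$. This has volume of order $\varepsilon^{\kappa/2}$.

By Taylor expansion, the total contribution of the surplus nodes is within $O(\varepsilon)$ of a polynomial of degree less than $J$ in $p$ fixed functions. That polynomial has at most $J^p$ coefficients, each linear in $a_\iota$. They are all $O(\varepsilon)$ on a set of $a_\iota$ of volume at least $c\varepsilon^{J^p}$. Hence
$$
\pi\{\|f_\theta-f^*\|_\infty\le\varepsilon\}\ge c\,\varepsilon^{d+\kappa/2+J^p}.
$$
The exponent is smaller than $d+\kappa$ once $\kappa>2J^p$.

## Appendix B. Proof of the Pruning Theorem

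We work in the free regime. For a selection $\iota$, let $\theta^\iota$ be $\theta$ with $a_\iota$ set to zero. Define the compact definable set
$$
\mathcal Z_\iota=\{\theta\in\Theta:\ a_\iota(\theta)=0\text{ and }f_\theta=f^*_\vartheta\text{ for some }\vartheta\in Q\}.
$$
Its interior and boundary are taken relative to the subspace $\{a_\iota=0\}$.

**Lemma 11 (Surplus nodes leave the grid).** *At every point of $\mathcal Z_\iota$, the kept nodes equal the corresponding teacher's nodes on $\mathcal X$, up to order and sign. At every interior point, all surplus nodes are uncovered.*

*Proof.* The cubes on which both networks have patterns have dense union, and Lemma 6 applies on each. By (R1), the matching and the signs can be read from the SiLU coefficients. They are therefore the same on all these cubes, and the first claim follows by continuity.

Suppose that, at an interior point, a surplus node $j$ of layer $\ell$ meets $\Gamma$. Let $\mathcal S$ be the span of the functions $b_i(h_v)$, where $i\ge0$ and $v$ is a kept node of layer $\ell$. Changing the sign of an $h_v$ does not change $\mathcal S$. By the first claim, at every point of $\mathcal Z_\iota$ the kept nodes of layer $\ell+1$ belong to the corresponding space $\mathcal S$.

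Perturb the spline coefficients on the edges into and out of $j$. This does not change $\mathcal S$, and small perturbations stay in $\mathcal Z_\iota$. With $y=y_{\ell-1}$, it follows that
$$
b_i\big(h_j+g(y)\big)\in\mathcal S\qquad\text{for all }i\ge1\text{ and all small splines }g. \tag{13}
$$
After absorbing a small $g$, we may assume that the range of $h_j$ is a nondegenerate interval meeting the interior of $\Gamma$.

If this interval contained a knot, constant shifts in (13) would give functions of $h_j$ with infinitely many different breakpoints. That is impossible in the finite-dimensional space $\mathcal S$. So the interval lies inside one knot interval, on which some $b_i$ has degree exactly $k$. Differentiate (13) $k-1$ times along constants and once along $g$. This gives $g(y)\in\mathcal S$ for every spline $g$, so
$$
g(y)=\sum_vg_v(h^*_v), \tag{14}
$$
where each $g_v$ is in the span of the dictionary.

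Let $z$ be a knot interior to the range of $h_v^*$. Remove the set in (R3) from the interior of $\mathcal X$. The remainder is open, dense and connected. The sets $\{h^*_v<z\}$ and $\{h_v^*>z\}$ both meet it, and their union is dense. So it contains a point $x$ in the closure of both.

At $x$, no other non-output node lies on a knot. Thus $h_v^*$ and all other terms of (14) are analytic near $x$, and hence so is $g_v(h^*_v)$. The formulas for $g_v$ on the two sides of $z$ must therefore agree.

It follows that, on the range of $h^*_v$, the function $g_v$ is a single polynomial of degree at most $k$ plus a multiple of $b_0$. The functions $g(y)$ thus span a space of dimension at most $(k+1)n_\ell+1$. But by (1), the range of $y$ meets at least $2(k+1)(T-1)$ open knot intervals, and the dimension is at least that number. Since $T\ge2D>n_\ell+1$, this is a contradiction. ∎

*Proof of Theorem 4.* Let $J(\theta)$ be the derivative of $\theta\mapsto f_\theta\in L^2(P_X)$. It is Lipschitz in $\theta$, because $k\ge2$. On $\{a_\iota=0\}$ consider two ranks: that of $J$, and that of its restriction to this subspace. Let $\mathcal E_\iota$ consist of the boundary of $\mathcal Z_\iota$ and the points of $\mathcal Z_\iota$ at which either rank is not locally constant along the subspace. By (F1), $\mathcal E_\iota$ is compact and null in the subspace. Put
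$$
\mathcal G_\varepsilon=\bigcup_\iota\{\theta:\ |a_\iota(\theta)|\le R\varepsilon,\ \operatorname{dist}(\theta^\iota,\mathcal E_\iota)\ge\delta\}.
$$

**Concentration.** Apply Lemma 9 to the family in (11), and let $R\to\infty$. Then, for each integer $R$, apply it to the sets $\{|a_\iota|\le R\varepsilon,\ \operatorname{dist}(\theta^\iota,\mathcal E_\iota)<\delta\}$, and let $\delta\to0$. In both cases the integrands decrease and their integrals tend to zero. So, for almost every $\vartheta\in Q$, the quantity
$$
\limsup_{\varepsilon\to0}\varepsilon^{-d-\kappa}\,\pi\big(W_\varepsilon(\vartheta)\setminus\mathcal G_\varepsilon\big)
$$
can be made arbitrarily small by choosing $R$ and then $\delta$. Fix such a teacher for which (2) also holds.

Take $\varepsilon=R_0N^{-1/2}$, and apply (3) to the complement of $W_\varepsilon\cap\mathcal G_\varepsilon$. By (2), the contribution from outside $W_\varepsilon$ is small when $R_0$ is large. The remaining contribution is small for suitable $R$ and $\delta$. Thus, with probability as close to one as desired, $\theta_N\in W_\varepsilon\cap\mathcal G_\varepsilon$ for each large $N$. We work on this event, with the corresponding selection $\iota$.

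By compactness, the distances from $\theta_N$ and $\theta_N^\iota$ to
$$
\mathcal K=\{\theta\in\mathcal Z_\iota:\ f_\theta=f^*_\vartheta,\ \operatorname{dist}(\theta,\mathcal E_\iota)\ge\delta\}
$$
tend to zero, uniformly on this event. The set $\mathcal K$ is a compact subset of the interior of $\mathcal Z_\iota$.

**Part 1.** By Lemma 11 and continuity, for large $N$ the surplus nodes of both $\theta_N$ and $\theta_N^\iota$ are uncovered. The kept nodes approach the teacher's up to order and sign, so they are not uncovered. Pruning therefore leaves exactly the kept nodes, and $\hat f_N=f_{\theta_N^\iota}$. Since $\theta_N^\iota\in\mathcal Z_\iota$, (12) gives
$$
\|\hat f_N-f^*\|_\infty\le C|f_{\theta^\iota_N}-f^*|_w\le C(1+R)\,\varepsilon .
$$

**Part 2.** At a point of $\mathcal K$, let $r$ be the rank of $J$ and $d'$ the rank of its restriction to $\{a_\iota=0\}$. Nearby points of that subspace map into the $d$-dimensional teacher manifold. Hence $d'\le d$ and $r\le d'+\kappa$.

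Near this point, $\{a_\iota=0,\ f_\theta=f^*\}$ is a $C^1$ manifold of codimension $d'+\kappa$, along which $J$ has rank $r$. Slice it by parallel transversal affine spaces of dimension $d'+\kappa$. In each slice, a displacement $u$ with $|u|\le\sqrt\varepsilon$ and $\|Ju\|\le\varepsilon$ changes $f_\theta$ by $O(\varepsilon)$ in $L^2$. Fubini's theorem gives
$$\pi(W_\varepsilon)\ge c\,\varepsilon^{(r+d'+\kappa)/2},$$
a bound of the type used in [13]. Comparison with (2) yields $r+d'+\kappa\ge2(d+\kappa)$, which forces $r=d+\kappa$.

For large $N$, the derivative $J(\theta_N^\iota)$ therefore has rank $d+\kappa$. Its nonzero singular values are bounded below, by compactness of $\mathcal K$. Since $\|J(\theta_N)-J(\theta^\iota_N)\|=O(N^{-1/2})$, the statement about eigenvalues follows. The log-determinant is then $\frac12(d+\kappa)\log N+O_P(1)$, and Theorem 3 identifies this with the regret.

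**Part 3.** Changing a spline coefficient on an edge that leaves an uncovered node changes no node of the network. It therefore changes neither the likelihood nor the set of uncovered nodes. Under a product prior, the conditional law of these coefficients is their prior law. ∎
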